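# Round-Robin Fair Assignment Is Θ(k)-Approximate in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study FRAC$_{OE}$, the round-robin algorithm of Gupta, Ghalme, Krishnan and Jain for $\tau$-ratio fair clustering. Its known guarantee against the optimal fair assignment to $k$ given centers is $2^{k-1}$, up to an additive term. We prove that under Euclidean distance, in every dimension, the worst-case factor for the $k$-median objective is $\Theta(k)$. In fact, each cluster costs at most a constant times the optimum. For the $L_p$ objective, the worst-case factor is $2^{k(1-1/p)}$ up to a polynomial in $k$. The guarantees hold for every fairness vector and any number of groups, and the additive term is polynomial in $k$ and independent of the number of points.

## 1 Introduction

When a clustering decides who is sent where, the composition of each cluster matters along with its cost. Consider a district with $k$ schools that wants short journeys, but also wants every school to enrol a prescribed share of each demographic group. Gupta et al. [7] formalize this requirement as *$\tau$-ratio fairness*. Their algorithm FRAC$_{OE}$ lets the centers take turns, each claiming its nearest unclaimed point. An optimal fair assignment can be computed by minimum-cost flow, but taking turns needs only $O(kn\log n)$ time and is easy to explain. The question is how much cost it sacrifices.

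For the sum of distances, Gupta et al. give a factor $2^{k-1}$, with an additive term of order $2^k$ times the diameter. They observe no such deterioration in their experiments, and they conjecture a factor 2. A recent construction of Charikar et al. [5] implies that exponential growth is unavoidable in arbitrary metrics. However, the data in [7] are feature vectors, and the experiments use Euclidean distance. We show that in this setting the growth is linear.

### 1.1 Our Contribution

**Conceptual contribution.** We analyze the algorithm through a potential: the squared distance to the unclaimed points, accumulated over time. In Euclidean space, its average over the points that a center claims is at most its value at that center. This inequality replaces the repeated triangle inequalities that lose a factor 2 per center.

**Theoretical contributions.** We prove the following factors, each up to an additive term independent of the number of points.

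| Setting | Upper bound | Lower bound |
|---|---|---|
| Euclidean, $k$-median | $O(k)$ (Theorem 2) | $k$ (Proposition 11) |
| Euclidean, $L_p$, $1<p<\infty$ | $O(k^{1+2/p}2^{k(1-1/p)})$ (Theorem 9) | $2^{(k-1)(1-1/p)}$ (Proposition 11) |
| Any metric, $k$-median | $O(k^{7/2}2^{k/2})$ (Theorem 10) | $\Omega((\sqrt{10}/3)^k)$, from [5] |

The first row is our main result. To our knowledge, no subexponential guarantee was known in Euclidean space. The upper bounds extend to every $\tau$ (Theorem 13). The lower bound $k$ rules out the conjecture of [7], and also the factor 2 stated there for three clusters.

## 2 Related Work

**Fair clustering.** Chierichetti et al. [6] introduced balance constraints. Bera et al. [1] obtain fairness by reassigning points to fixed centers with a linear program. Gupta et al. [7] follow the same two-stage plan and use round robin for the second stage.

**Greedy assignment.** A single round of round robin is serial dictatorship. Its worst-case factor is $2^k-1$, even on the line [4, 8]. Hence a polynomial guarantee that holds for every order of the centers needs an additive term.

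**Simultaneous eating.** The continuous counterpart of round robin is the probabilistic serial rule of Bogomolnaia and Moulin [2]. It is well known that round robin reproduces this rule when each item is replaced by a suitable number of copies.

The closest work to ours is by Charikar, Haqi, Hastings, Huang and Ramakrishnan [5]. For $k$ agents and $k$ items in an arbitrary metric, they prove that the rule has worst-case factor $\Theta((\sqrt{10}/3)^k)$. Copying items transfers their lower bound to round robin, so our main theorem cannot hold in all metrics. Their upper bound is stated for $k$ items, whereas we allow arbitrarily many distinct points.

Three ingredients below come from earlier work:

- Proposition 11 adapts the classical cascade on the line [8]. It is noted in [5] that this cascade gives an $\Omega(k)$ bound for probabilistic serial.
- Inequality (8) is a version of the rate inequality in [5].
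- The variance identity in Lemma 4 is the one used in standard proofs of Jung's theorem [3].

## 3 Preliminaries

Let $X$ be a finite collection of points, partitioned into groups $X_1,\dots,X_m$ of sizes $n_1,\dots,n_m$. Let $c_1,\dots,c_k$ be given centers. Unless stated otherwise, they lie in a Euclidean space of arbitrary dimension and $d(x,y)=\|x-y\|$. Put $\Delta=\max_{x,j}d(x,c_j)$. We are given $\tau_\ell\in[0,1/k]$ for each group. As in [7], each $\tau_\ell n_\ell$ is an integer.

**Definition 1 (Objective cost).** For $1\le p<\infty$, the cost of $\phi:X\to[k]$ is $\big(\sum_x d(x,c_{\phi(x)})^p\big)^{1/p}$. The cases $p=1$ and $p=2$ are $k$-median and $k$-means.

**Definition 2 ($\tau$-ratio fair assignment [7]).** An assignment is *fair* if every center receives at least $\tau_\ell n_\ell$ points of each $X_\ell$. We write $\mathrm{OPT}$ for the least cost of a fair assignment to the given centers.

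Gupta et al. also pass from fair assignment to fair clustering, with a stated loss of $\alpha+2$ when the centers come from an $\alpha$-approximate unconstrained clustering. We do not use that step, because it can fail. Take one group, $k=3$ and $\tau_1=1/3$, with $2L$ points at $0$, $L-1$ points at $1$, and one point at $2$. The unconstrained centers are $0,1,2$, and every fair assignment to them has $k$-median cost at least $L$. The centers $0,0,1$ admit a fair assignment of cost 1. Accordingly, our results concern given centers, as does the $2^{k-1}$ theorem.

## 4 The Round-Robin Algorithm and Its Continuous Version

Given the centers, FRAC$_{OE}$ proceeds as follows.

1. If the nearest-center assignment is fair, return it.
2. For each group $\ell$, play $L=\tau_\ell n_\ell$ rounds. In each round, every center in turn takes a nearest unassigned point of $X_\ell$.
3. Send each leftover point to a nearest center.

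Let $\mathrm{FRAC}$ be the resulting cost at the given centers. Optimizing the centers afterwards can only lower it. An assignment returned in Step 1 is optimal, so the upper bounds ignore that step.

Our results hold for every order of turns and every way of breaking ties. Given a run, let each center rank the points by distance, breaking ties in favor of points taken earlier in the run. Every pick is then the picker's top-ranked available point.

**Definition 3 (Eating process).** A *supply* with quota $L>0$ is a finite weighted point set $\mu$ of total weight $kL$. During $[0,L)$, each center eats, at unit speed, its top-ranked point of positive remaining weight. At time $t$:

- $\mu_t$ is the remaining supply, and $S_t$ is its support;
- $x_j(t)$ is the point that center $j$ is eating;
- $r_j(t)=d(c_j,x_j(t))=d(c_j,S_t)$.

Each $r_j$ is a nondecreasing, right-continuous step function. For every function $f$,

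$$\int f\,d\mu=\int f\,d\mu_t+\sum_j\int_0^t f(x_j(s))\,ds. \tag{1}$$

**Definition 4 (Plan).** A *plan* is a decomposition $\mu=\pi_1+\dots+\pi_k$ into nonnegative measures of weight $L$ each. Its cost is $\omega=\sum_j\int d(x,c_j)\,d\pi_j(x)$.

## 5 Theoretical Results

We first show that round robin never gets far ahead of the eating process. This holds in every metric.

**Lemma 1.** *Run both processes, with the same rankings, on $kL$ points of unit weight. Every point taken in the first $t$ rounds is fully eaten by time $t+k-1$. Consequently, for every center $j$ and every $p\ge1$,*

$$\sum_{x\text{ taken by }j}d(x,c_j)^p\le\int_0^L r_j(s)^p\,ds+k\Delta^p .$$

*Proof.* Put $\mu_z=0$ for $z\ge L$. Let $P_t$ be the set of points taken in the first $t$ rounds. For an integer $z\ge0$, let $N_t(z)=\mu_z(P_t)$. Let $n_t(z)$ be the number of points taken in round $t$ that have positive weight at time $z$. For $t,z\ge1$,

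$$N_t(z)\le N_{t-1}(z)+n_t(z),\qquad N_t(z-1)\ge N_t(z)+n_t(z). \tag{2}$$

The first inequality is immediate. For the second, suppose that center $j$ takes $x$ in round $t$ and that $x$ has positive weight at time $z$. Throughout $[z-1,z]$, center $j$ eats points that it ranks at least as high as $x$. All of them lie in $P_t$.

Let $g(y)=\sum_{i=0}^{k-1}\max(y-i,0)$. On the integers, the increments of $g$ are integers, and consecutive increments differ by at most 1. We claim that

$$N_t(z)\le g(t-z+k-1).$$

This holds for $t=0$. It holds for $z=0$ because $N_t(0)=kt$. Suppose it fails, and take a counterexample with least $t$ and then least $z$. Put $y=t-z+k-1$. The first inequality in (2) gives $n_t(z)>g(y)-g(y-1)$. By integrality, $n_t(z)\ge g(y+1)-g(y)$. The second inequality then gives $N_t(z-1)>g(y+1)$, contradicting the choice of $z$.

Thus $N_t(t+k-1)=0$. For $t\le L-k$ and $s\in[t+k-1,t+k)$, the set $S_s$ is therefore disjoint from $P_t$. So the pick of center $j$ in round $t$ has length at most $r_j(s)$. Sum over these rounds, and bound each of the at most $k$ remaining picks by $\Delta$. ∎

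### 5.1 Guarantees for FRAC$_{OE}$ when $\tau_\ell=1/k$

Throughout, $\kappa=10^6$. We have not tried to optimize this constant.

**Theorem 2.** *Let $p=1$ and let all $\tau_\ell=1/k$. In Euclidean space, FRAC$_{OE}$ returns a fair assignment in which every cluster costs at most $\kappa\,\mathrm{OPT}+mk\Delta$. In particular,*

$$\mathrm{FRAC}\le\kappa k\,\mathrm{OPT}+mk^2\Delta .$$

*Proof.* **Fairness:** Step 2 gives every center its quota.

**Cost:** An optimal fair assignment gives a plan for each group, and the costs of these plans sum to $\mathrm{OPT}$. Apply Lemma 1 and the following proposition to each group, and add the bounds. ∎

**Proposition 3.** *If a supply in Euclidean space has a plan of cost $\omega$, then $\int_0^L r_j(t)\,dt\le\kappa\omega$ for every center $j$.*

Fix such a plan. For $0\le t<L$, define

$$A=\max_j\int_0^L r_j(s)\,ds,\qquad u_t(x)=\int_0^t d(x,S_s)^2\,ds .$$

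The potential $u_t$ vanishes on $S_t$. Distance to a set is 1-Lipschitz, and $a^2-b^2\le2a(a-b)$. Hence

$$u_t(c_j)-u_t(x)\le2A\,d(x,c_j)\qquad\text{for all }x,j. \tag{3}$$

The next lemma is the only place where Euclidean geometry is needed.

**Lemma 4.** *Let $Z$ be a nonempty closed set, let $K\ge0$, and put $U(x)=u_t(x)+K\,d(x,Z)^2$. For every center $j$,*

$$\int_0^t U(x_j(s))\,ds\le(t+K)\,U(c_j).$$

*Proof.* Let $y(s)=x_j(s)$ on $[0,t]$. On $(t,t+K]$, let $y(s)$ be a fixed point of $Z$ nearest to $c_j$. Put $v(s)=y(s)-c_j$, so that $U(c_j)=\int_0^{t+K}\|v\|^2$.

Fix $a\le t$. There are three ranges of $b$:

- If $b\le a$, then $y(a)\in S_b$, so $d(y(a),S_b)=0$.
- If $a<b\le t$, then $d(y(a),S_b)\le\|y(a)-y(b)\|$.
- If $b>t$, then $d(y(a),Z)\le\|y(a)-y(b)\|$.

Therefore

$$\int_0^t U(y(a))\,da\le\iint_{0\le a<b\le t+K}\|v(a)-v(b)\|^2\,da\,db=(t+K)\int_0^{t+K}\|v\|^2-\Big\|\int_0^{t+K}v\Big\|^2 .$$

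Dropping the last term proves the lemma. ∎

We draw one global and one local consequence.

**Lemma 5.** *For every $t<L$, we have $(L-t)\sum_j u_t(c_j)\le2A\omega$.*

*Proof.* Integrating (3) against the plan gives $\int u_t\,d\mu\ge L\sum_ju_t(c_j)-2A\omega$. Equation (1) and Lemma 4 with $K=0$ give $\int u_t\,d\mu\le t\sum_j u_t(c_j)$. ∎

**Lemma 6.** *Let $Z$ be nonempty and closed, let $R>0$, and put $Z'=\{x:d(x,Z)<R\}$. Let $\nu$ be the number of centers in $Z'$, and let $\lambda=\sum_j\int_{Z'}d(x,c_j)\,d\pi_j(x)$. For every $t<L$,*

$$\mu_t(Z)\le\nu(L-t)+\frac{2\lambda+\sqrt{8\nu\lambda A}}{R}.$$

*Proof.* Take $K>0$ and $U$ as in Lemma 4. Put $H=KR^2$ and $h=\max(H-U,0)$. Then $0\le h\le H$. Also $h=H$ on $Z\cap S_t$, and $h=0$ outside $Z'$.

We first bound $\int h\,d\mu$ from above. If $h(x)>0$, then

$$\begin{aligned}
h(x)-h(c_j)&=\min(U(c_j),H)-U(x)\\
&\le u_t(c_j)-u_t(x)+K\big(\min(d(c_j,Z),R)^2-d(x,Z)^2\big)\\
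&\le2(A+KR)\,d(x,c_j).
\end{aligned}$$

If $h(x)=0$, the difference $h(x)-h(c_j)$ is nonpositive. Integrating against the plan gives

$$\int h\,d\mu\le L\sum_jh(c_j)+2(A+KR)\lambda .$$

For the lower bound, note that at most $\nu$ centers have $h(c_j)>0$. For each of them, Lemma 4 gives

$$\int_0^t h(x_j(s))\,ds\ge tH-(t+K)U(c_j)\ge t\,h(c_j)-KH .$$

The other centers contribute nonnegative terms to (1). Hence

$$\int h\,d\mu\ge H\mu_t(Z)+t\sum_jh(c_j)-\nu KH .$$

Compare the two bounds, use $\sum_jh(c_j)\le\nu H$, and divide by $H$:

$$\mu_t(Z)\le\nu(L-t)+\nu K+\frac{2A\lambda}{KR^2}+\frac{2\lambda}{R}.$$

Taking the infimum over $K>0$ finishes the proof. ∎

*Proof of Proposition 3.* Let center $i$ attain $A$, and place the origin at $c_i$. For $a\in\mathbb Z$, define:

- $W_a\ge1$, the number of centers with $\|c_j\|\le2^a$;
- $M_a$, the length of the final time interval on which $r_i>2^a$.

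Choose $a^*$ so that $M_a=0$ for all $a>a^*$. Integrating over the level sets of $r_i$ gives

$$A\le\sum_{a\le a^*}2^aM_a. \tag{4}$$

**Bounding one scale.** Suppose $M_a>0$. During $[L-M_a,L)$, every center within $2^{a-1}$ of the origin has $r_j>2^{a-1}$. Lemma 5 at $t=L-M_a/2$ gives $(M_a/2)^2\,4^{a-1}W_{a-1}\le2A\omega$. Thus, for every $a$,

$$2^aM_a\le\sqrt{32A\omega/W_{a-1}}. \tag{5}$$

**Bounding the supply in a shell.** Apply Lemma 6 to $Z_a=\{x:2^a\le\|x\|\le2^{a+1}\}$ with $R=2^{a-1}$. Call its parameters $\nu_a$ and $\lambda_a$. We obtain

$$\mu_t(Z_a)\le\nu_a(L-t)+2^{-a}\varepsilon_a,\qquad \varepsilon_a=4\lambda_a+\sqrt{32\nu_a\lambda_aA}. \tag{6}$$

The set $Z_a'$ lies in $\{x:2^{a-1}<\|x\|<2^{a+2}\}$, so each point belongs to at most three of these sets. It follows that $\nu_a\le W_{a+2}-W_{a-1}$ and $\sum_a\lambda_a\le3\omega$.

**Bounding a block of scales.** For $w=(7/6)^q$ with $q=0,1,2,\dots$, consider the block

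$$I=\{a\le a^*: w\le W_{a-1}<7w/6\}.$$

The nonempty blocks are integer intervals, and they partition the indices in (4). Fix one. Let $b=\max I$ and $J=\{a\in I:a\le b-3\}$. Telescoping the bound on $\nu_a$ gives

$$\sum_{a\in J}\nu_a\le3\cdot\frac w6=\frac w2 .$$

Let $a\in J$, and suppose $M_a>0$. At time $L-M_a$, no supply remains within distance $2^a$ of the origin. By (6), the supply then remaining within distance $2^{b-2}$ is at most

$$\frac w2M_a+\sum_{a'=a}^{b-3}2^{-a'}\varepsilon_{a'} .$$

Since $b-3\in I$, at least $w$ centers lie within $2^{b-4}$ of the origin. Until time $L-M_{b-3}$, some point within $2^{b-3}$ of the origin is available. So until then each of these centers eats within distance $2^{b-3}+2\cdot2^{b-4}=2^{b-2}$ of the origin. The displayed quantity is therefore at least $w(M_a-M_{b-3})$. Rearranging,

$$M_a\le2M_{b-3}+\frac2w\sum_{a'=a}^{b-3}2^{-a'}\varepsilon_{a'}. \tag{7}$$

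This also holds trivially when $M_a=0$.

If $J$ is nonempty, multiply (7) by $2^a$ and sum over $J$:

$$\sum_{a\in J}2^aM_a\le4\cdot2^{b-3}M_{b-3}+\frac4w\sum_{a\in J}\varepsilon_a .$$

By Cauchy–Schwarz, $\sum_{a\in J}\varepsilon_a\le4\sum_{a\in J}\lambda_a+\sqrt{48wA\omega}$. Apply (5) to the term with index $b-3$, if present, and to the at most three indices in $I\setminus J$. Since $w\ge1$ and $7\sqrt{32}+4\sqrt{48}<68$, we get

$$\sum_{a\in I}2^aM_a\le68\sqrt{A\omega/w}+16\sum_{a\in I}\lambda_a .$$

**Summing the blocks.** We have $\sum_{q\ge0}(6/7)^{q/2}<14$. Hence (4) gives

$$A\le952\sqrt{A\omega}+48\,\omega .$$

If $A>10^6\omega$, the right side is less than $A$, a contradiction. ∎

**Corollary 7.** *For $k$ agents and $k$ items in Euclidean space, the worst-case ratio between the expected cost of probabilistic serial and the cost of an optimal matching is $\Theta(k)$.*

*Proof.* The upper bound is Proposition 3 with $L=1$. The lower bound is the example on the line in [5]. ∎

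To treat other objectives, we show that long picks depend only on long edges of the optimal assignment. Fix a group of $kL$ unit points and an assignment $\sigma$ that gives $L$ of them to each center. Put

$$e(x)=d(x,c_{\sigma(x)}),\qquad B=3k2^k,\qquad E(R)=\sum_{x:\,e(x)>R/B}e(x).$$

**Lemma 8.** *In any metric, for every $R>0$ there is a number $T$ with $0\le T\le\min(L,\,B\,E(R)/R)$ such that:*

1. *$r_j(t)\le R$ for all $j$ and all $t<L-T$;*
2. *the supply $\mu_{L-T}$, with quota $T$, has a plan of cost at most $6k^2E(R)$.*

*Proof.* **Grouping the centers.** Start with singleton parts and $D=R/(3\cdot2^k)$. While two parts are within distance $(1+2/k)D$, merge them and multiply $D$ by $2+2/k$. The sum of the diameters of the parts always stays at most $D$. There are at most $k-1$ merges, so at the end $D\le R/2$. Put $\eta=D/k\ge R/B$. Each part has diameter at most $D$, and distinct parts are more than $D+2\eta$ apart.

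Say that $x$ is *owned* by the part containing $c_{\sigma(x)}$. Call $x$ *far* if $e(x)>\eta$, and *near* otherwise. Let $F$ be the number of far points, and put $T=\min(F,L)$. Then $T\eta\le E(R)$, which gives the stated bound on $T$.

**The first assertion.** While a part has one of its own near points left, its centers eat at distance at most $D+\eta\le R$. In particular, they eat no near point of another part. Suppose that $P$ is a first part to run out of near points, and that this happens at time $t^*$. Then $P$ has eaten them all itself, so $|P|t^*\ge|P|L-F$. Hence $t^*\ge L-T$.

**The second assertion.** Let $F_P$ be the number of far points owned by $P$. Let $f_P$ be the weight of far points eaten by $P$ before time $L-T$. At that time, the remaining weight of the near points owned by $P$ is

$$(|P|T-F_P)+f_P .$$

The bracket is nonnegative, both when $T=F$ and when $T=L$. Give to $P$:

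- weight $|P|T-F_P$ of its own near points;
- what remains of its own far points;
- for each portion of one of its far points that was eaten by a part $P'$, an equal weight of the near points of $P'$.

The last rule takes exactly $f_{P'}$ from each $P'$. So the whole supply is distributed, and $P$ receives weight $|P|T$. Split this equally among its centers.

A near point of $P$ is within $2D$ of every center of $P$. A far point $x$ of $P$, or its substitute, is within $D+e(x)+2(D+\eta)\le e(x)+5D$ of every center of $P$. The plan therefore costs at most

$$5DkT+E(R)=5k^2\eta T+E(R)\le6k^2E(R).\qquad∎$$

**Theorem 9.** *Let $1<p<\infty$ and let all $\tau_\ell=1/k$. In Euclidean space,*

$$\mathrm{FRAC}^p\le6\kappa k^3(3k2^k)^{p-1}\,\mathrm{OPT}^p+mk^2\Delta^p .$$

*Thus the factor is $O(k^{1+2/p}2^{k(1-1/p)})$, which is $O(k^22^{k/2})$ for $k$-means.*

*Proof.* Fix a group, and let $\sigma$ be the optimal assignment restricted to it. Apply Proposition 3 to the supply left in Lemma 8. For every $j$ and $R$, this gives

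$$\int_0^L r_j(t)\,\mathbf 1[r_j(t)>R]\,dt\le6\kappa k^2E(R).$$

Multiply by $(p-1)R^{p-2}$ and integrate over $R>0$:

$$\int_0^Lr_j(t)^p\,dt\le6\kappa k^2B^{p-1}\sum_xe(x)^p .$$

Now apply Lemma 1 and sum over centers and groups. ∎

The same lemma improves the factor $2^{k-1}$ without any geometric assumption.

**Theorem 10.** *Let $p=1$ and let all $\tau_\ell=1/k$. In every metric,*

$$\mathrm{FRAC}\le O(k^{7/2}2^{k/2})\,\mathrm{OPT}+mk^2\Delta .$$

*Proof.* Consider any supply with quota $T$ and a plan of cost $\omega$. Apply (1) to the 1-Lipschitz function $f=d(\cdot,S_t)$:

$$T\sum_jr_j(t)-\omega\le\int f\,d\mu\le\sum_j\int_0^t\big(r_j(s)+r_j(t)\big)\,ds .$$

Put $Y(t)=\omega+\sum_j\int_0^tr_j$. Then $(T-t)\sum_jr_j(t)\le Y(t)$, so $(T-t)Y(t)$ is nonincreasing. Consequently

$$\sum_jr_j(t)\le\frac{\omega T}{(T-t)^2}. \tag{8}$$

Now fix a group, its optimal assignment $\sigma$, a center $i$ and $R>0$. Let $M(R)$ be the length of the final interval on which $r_i>R$. The same rankings and the same process are valid for the truncated metric $\min(d,2R)$. In that metric, $E(R)$ becomes

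$$\tilde E(R)=\sum_{x:\,e(x)>R/B}\min(e(x),2R).$$

Apply Lemma 8 in the truncated metric. Its first assertion gives $M(R)\le T$. If $M(R)>0$, apply (8) to the remaining supply, at the moment when time $M(R)$ is left. This gives

$$R\,M(R)^2\le6k^2\tilde E(R)\,T\le6k^2B\,\tilde E(R)^2/R .$$

Therefore

$$\int_0^Lr_i=\int_0^\infty M(R)\,dR\le k\sqrt{6B}\int_0^\infty\frac{\tilde E(R)}R\,dR=k\sqrt{6B}\,\big(1+\ln(2B)\big)\sum_xe(x).$$

Apply Lemma 1 and sum over centers and groups. ∎

The next proposition shows that Theorem 2 is tight up to a constant, and that Theorem 9 is tight up to a polynomial in $k$.

**Proposition 11.** *Let $k\ge2$, $p\ge1$ and $0<\rho<\big(\sum_{j=0}^{k-1}2^{(p-1)j}\big)^{1/p}$. There are instances on the line, with one group, $\tau_1=1/k$ and a fixed value of $\Delta$, on which $\mathrm{FRAC}-\rho\,\mathrm{OPT}$ is arbitrarily large. This holds for every order of turns and every way of breaking ties.*

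*Proof.* Take $\gamma\in(3/2,2)$ and $c_j=\gamma^{j-1}$. Let $L$ be a multiple of $2^{k-1}$. Place $L$ points at each of $c_2,\dots,c_k$, place $L-1$ points at $0$, and place one point at $3c_k$.

The nearest-center assignment gives $c_1$ only $L-1$ points, so Step 2 is executed. Giving $c_1$ the points at $0$ and $3c_k$ shows that $\mathrm{OPT}^p\le L+(3c_k)^p$.

Put $s_j=L/2^{j-1}$. We claim that center $j$ follows this schedule:

1. It picks at its own location for the first $L-s_j$ rounds.
2. If $j<k$, it picks at $c_{j+1}$ for the next $s_{j+1}$ rounds.
3. It then picks at $0$, except that the last pick of the entire run is at $3c_k$.

Under this schedule, location $c_{j+1}$ supplies exactly $L$ picks and is emptied in round $L-s_{j+1}$. The remaining $L$ picks use the points at $0$ and $3c_k$. So the schedule is feasible.

After round $L-s_j$, the locations $c_2,\dots,c_j$ are empty. Among the other locations, center $j$ strictly prefers $c_{j+1}$, if it exists, and then $0$. This is because $\gamma-1<1<\gamma^2-1$ and $3c_k-c_j>c_j$. So the schedule is forced.

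It follows that

$$\mathrm{FRAC}^p\ge\sum_js_j\big((\gamma-1)\gamma^{j-1}\big)^p=L(\gamma-1)^p\sum_{j=0}^{k-1}(\gamma^p/2)^j .$$

Choose $\gamma$ close to 2, and let $L\to\infty$. ∎

All the comparisons between locations used here are strict, so the points can be perturbed to be distinct.

**Research gap.** For Euclidean $k$-median, the worst-case factor lies between $k$ and $\kappa k$. With our constant, the upper bound is smaller than $2^{k-1}$ for $k\ge26$. We expect the lower bound to be exact, but we have not proved this.

**Conjecture 12.** *Proposition 3 holds with $\kappa=1$.*

### 5.2 Guarantees for FRAC$_{OE}$ with an arbitrary $\tau$

**Theorem 13.** *Theorems 2, 9 and 10 hold for every fairness vector $\tau$, with the coefficient of $\mathrm{OPT}^p$ increased by 1.*

*Proof.* Fix a group with quota $L=\tau_\ell n_\ell>0$. For each center, select exactly $L$ of the points of $X_\ell$ that the optimal assignment gives to it. Let $X'$ be the resulting set of $kL$ points. Run round robin on $X'$, with the same rankings and turns as on $X_\ell$.

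We claim that at every step, the available set $Q'$ of the new run is contained in the available set $Q$ of the original run. This holds initially. If the picker's top point of $Q$ lies in $Q'$, both runs remove it. Otherwise, its removal from $Q$ does not affect the inclusion. This proves the claim.

Hence every original pick is no longer than the corresponding new pick. The proofs in Section 5.1 use only that the comparison assignment gives $L$ points to each center, so their bounds apply to the new run.

Finally, each leftover point goes to a nearest center. Over all groups, these points add at most $\mathrm{OPT}^p$ to the sum of $p$-th powers. ∎

## 6 Discussion

We have shown that round-robin fair assignment loses a factor $\Theta(k)$ for Euclidean $k$-median, although its loss in general metrics is exponential. For every $p>1$ the loss is exponential even on the line, and we have determined its base in Euclidean space.

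Three questions remain. The first is Conjecture 12. The second is whether Theorem 10 can be sharpened to the base $\sqrt{10}/3$ that [5] obtains for $k$ items. The third concerns the first stage of the algorithm. Any centers whose optimal fair assignment is within a factor $\alpha'$ of the best fair clustering yield an $O(k\alpha')$ guarantee for Euclidean $k$-median, up to the same additive term. As Section 3 shows, an unconstrained clustering need not supply such centers, and an equally simple method that does would be useful.
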